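\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate,xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}

\newcommand{\spara}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\whp}{\textit{whp}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bs}{\bar\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\tK}{\widetilde K}
\newcommand{\tnorm}[1]{\|#1\|_{L^2}}

\title{Predicting Signed Edges with Quantum Queries:\\ The Exact Exponent for Two Clusters in Sparse Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

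\begin{document}
\maketitle

\begin{abstract}
Edge sign prediction asks whether two given members of a network are friends or foes. We ask how much of the network must be read to answer. There are two hidden clusters, the graph is $G(n,d/n)$, and each edge reports whether its ends lie in the same cluster, erring with probability $(1-\delta)/2$. Here $d$ and $0<\delta<1$ are known constants. It is known that for $d\delta^2\le1$ even the whole graph gives no advantage.

For all $d\delta^2>1$ we show that the quantum query complexity, with access to adjacency lists, has exponent
\[
\gamma=\frac{\log d}{\log(d^3\delta^2)}\in\Big(\frac13,\frac12\Big).
\]
That is, for every $\eps>0$, $O(n^{\gamma+\eps})$ queries predict the sign of a given pair with constant advantage, while $n^{\gamma-\eps}$ queries give advantage $o(1)$. The same exponent governs detecting that clusters exist, and both results also hold in the symmetric two-community stochastic block model. The algorithm runs breadth first search from the two vertices and applies a spectral filter to the leaves. The lower bound attaches a Bayesian posterior to a compressed oracle, and charges each query by the norm of an Ising correlation matrix.
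\end{abstract}

\section{Introduction}
\label{sec:intro}

In a signed graph, positive edges join friends and negative edges join foes. Mitzenmacher and Tsourakakis \cite{MT16} proposed to study the prediction of signs in a model with two hidden clusters and independently corrupted observations. To predict the sign of a pair $u,v$ they grow trees from $u$ and $v$ by breadth first search (BFS), link the trees by paths, and let the paths vote. They count the pairs that must be \emph{measured}, and that number is now well understood \cite{MS17,LMT20}.

Their predictor suggests a second question. Once the measurements exist, how many must be \emph{read} to predict one sign? A classical algorithm needs about $\sqrt n$ queries before its two trees meet, and in random regular graphs noise is known to raise the exponent further \cite{CKKMP18}. Quantum algorithms can beat this birthday barrier. For noiseless problems such as bipartiteness testing, the quantum exponent is $1/3$ \cite{ACL11,KSS26}. As far as we know, with constant noise no lower bound with exponent above $1/3$ was available, and neither was an algorithm that beats $\sqrt n$ whenever prediction is possible. We determine the exponent for every constant degree and every constant positive noise rate at which prediction is possible.

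\spara{Models.} Fix $d>1$ and $0<\delta<1$, and put $p=d/n$. Each vertex $x\in[n]$ has an independent uniform label $\sigma_x\in\{\pm1\}$. For a pair $e=\{x,y\}$ write $\sigma_e=\sigma_x\sigma_y$. Let $\cC$ be $\{+1,-1\}$ or $\{+1\}$. Given $\sigma$, the pairs are independent, and
\begin{equation}\label{eq:model}
\Pr[\,e\text{ is an edge with sign }c\mid\sigma\,]=\frac{p}{|\cC|}\,(1+\delta c\,\sigma_e),\qquad c\in\cC .
\end{equation}
The choice $\cC=\{\pm1\}$ gives the \emph{signed model}. It is the two-cluster model of \cite{MT16} with corruption probability $(1-\delta)/2$, uniform labels, and measurements on $G(n,d/n)$. The choice $\cC=\{+1\}$ gives the \emph{block model}, also called planted bisection. In both cases the \emph{null model} is obtained by putting $0$ in place of $\delta$, and we call \eqref{eq:model} itself \emph{planted}.

A \emph{probe} is one use of the unitary $O_G\ket{x,z}=\ket{x,z\oplus \mathrm{row}_G(x)}$, where $\mathrm{row}_G(x)$ encodes the sorted list of neighbors of $x$ with their signs. A degree query, an $i$-th neighbor query or a pair query costs two probes. Conversely, with high probability\footnote{We write \whp for ``with probability tending to $1$ as $n\to\infty$''.} all degrees are at most $\log n$, and then a probe costs $O(\log n)$ neighbor queries. The exponent is therefore the same for probes and for neighbor queries. We count probes only, and algorithms know $d$ and $\delta$.

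In the \emph{prediction} problem the algorithm receives fixed vertices $u\ne v$ and outputs $\hat s\in\{\pm1\}$. Its \emph{advantage} is $\E[\hat s\,\sigma_u\sigma_v]$. In the \emph{detection} problem it must tell the planted model from the null model. If $d\delta^2\le1$, the advantage is $o(1)$ even given the whole graph \cite{MNS15,LMX15,AB20}. This is the Kesten--Stigum threshold. Above it, define
\[
\alpha=\frac{\log(d\delta^2)}{\log d}\in(0,1),\qquad \gamma=\frac1{2+\alpha}=\frac{\log d}{\log(d^3\delta^2)} .
\]

\spara{Main results.} Both theorems hold in the signed model and in the block model.

\begin{theorem}\label{thm:upper}
Fix $d$ and $0<\delta<1$ with $d\delta^2>1$, and fix $\eps>0$. There is a quantum algorithm that makes $O(n^{\gamma+\eps})$ probes and, for large $n$, predicts with advantage at least a positive constant depending on $d,\delta,\eps$. With $O(n^{\gamma+\eps})$ probes one can also solve detection with error probability at most $0.01$ for large $n$.
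\end{theorem}

\begin{theorem}\label{thm:lower}
Fix $d$ and $0<\delta<1$ with $d\delta^2>1$, and fix $\eps>0$. Every quantum algorithm that makes at most $n^{\gamma-\eps}$ probes has advantage $o(1)$. Its output distributions in the planted and null models are at total variation distance $o(1)$.
\end{theorem}

The exponent moves continuously from $1/3$, as the noise vanishes, to $1/2$, at the Kesten--Stigum threshold. To see where it comes from, grow a BFS tree with $T$ leaves and give each leaf the product of the signs on its path. The resulting unit vector has squared overlap about $T^\alpha/n$ with $\sigma/\sqrt n$. We measure such an overlap with about $\sqrt{n/T^\alpha}$ probes, and this cost equals $T$ when $T=n^\gamma$. Theorem~\ref{thm:lower} shows that no quantum strategy has a smaller exponent than one that begins with ordinary BFS.

The lower bound also has a worst-case consequence. The \emph{frustration} of a signed graph is the least fraction of edges that disagree with a partition into two clusters.

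\begin{corollary}\label{cor:gap}
For all fixed $0<a<b<1/2$ there is $c>0$ such that distinguishing frustration at most $a$ from frustration at least $b$, with error at most $1/3$, takes $\Omega(n^{1/3+c})$ quantum probes, even on graphs with $O(n)$ edges.
\end{corollary}

\spara{Roadmap.} Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:method} gives the algorithm and then the lower bound. Earlier work is discussed in Section~\ref{sec:related}, and open questions in Section~\ref{sec:concl}.

\section{Theoretical Preliminaries}
\label{sec:prelim}

Logarithms are natural and $\Delta=\lceil\log n\rceil$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. If $|A|\le B$ entrywise, then $\|A\|\le\|B\|$. For a nonnegative matrix, $\|B\|^2$ is at most the largest row sum times the largest column sum. Paths do not repeat vertices and may have length $0$. The \emph{cycle rank} of a graph is the number of edges outside a spanning forest.

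\spara{Quantum subroutines.} A \emph{block encoding} of a matrix $A$ is a unitary whose top left block is $A$. Its cost is the number of probes needed to apply it, its inverse, or their controlled versions. Products of block-encoded matrices, and convex combinations with arbitrary phases, have block encodings at the sum of the costs \cite{GSLW19}.

\begin{theorem}[Sparse matrices \cite{LC17,GSLW19}]\label{thm:sparse}
Let $A$ be a real symmetric $n\times n$ matrix with at most $s$ nonzero entries per row, all in $[-1,1]$. Suppose that any row can be computed with $Q$ probes. Then $A/s$ has a block encoding of cost $O(Q)$. For $|t|\le1$, the matrix $e^{itA}$ has one of cost $O(Q(s+\log n))$, up to error $n^{-10}$ in norm.
\end{theorem}

\begin{theorem}[Amplitude estimation \cite{BHMT02}]\label{thm:ae}
Given a block encoding of $Z$, a known vector $f$ and $M\ge1$, one can estimate $\|Zf\|$ within $\|f\|/M$, with probability at least $1-1/n$, using the block encoding $O(M\log n)$ times.
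\end{theorem}

\spara{Correlations and paths.} For a signed graph $D$ on $[n]$ with signs $c_e$, define a distribution on labels and two $n\times n$ matrices by
\[
\pi_D(\sigma)\propto\prod_{e\in D}(1+\delta c_e\sigma_e),\qquad
C_D(x,y)=\E_{\pi_D}[\sigma_x\sigma_y],\qquad
P_D(x,y)=\sum_{\text{paths from $x$ to $y$ in }D}\delta^{\text{length}} .
\]
The following claim combines classical inequalities of Griffiths and Ginibre \cite{Gin70} and of Fisher \cite{Fis67}.

\begin{claim}\label{cl:paths}
$|C_D(x,y)|\le P_D(x,y)$ for all $x,y$. Hence $\|C_{D'}\|\le\|P_D\|$ for every subgraph $D'$ of $D$.
\end{claim}

\begin{proof}
Let $x\neq y$, let $\tanh\beta=\delta$, and let $C^+$ be the matrix obtained when all signs are $+1$. Take one sample from each of the two distributions and write them as $\sigma$ and $\sigma\tau$. Then $C^+(x,y)\pm C_D(x,y)$ is a positive multiple of
\[
\sum_\tau(1\pm\tau_x\tau_y)\sum_\sigma\sigma_x\sigma_y\exp\Big(\beta\sum_{e\in D}(1+c_e\tau_e)\sigma_e\Big).
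\]
Expanding the exponential shows that each inner sum is nonnegative. So $|C_D|\le C^+$. Next, $C^+(x,y)$ is the sum of $\delta^{|F|}$ over the edge sets $F$ whose odd vertices are $x$ and $y$, divided by the same sum over the sets with no odd vertex. A set of the first kind is the disjoint union of an $x$--$y$ path and a set of the second kind. So $C^+\le P_D$. Finally, $P_{D'}\le P_D$ entrywise.
\end{proof}

\spara{Neighborhoods.} The next two claims are standard \cite{KS66,MNS15}. The \emph{broadcast tree} has a root $o$ with a uniform label. A vertex with label $a$ has, independently for each $b\in\{\pm1\}$ and $c\in\cC$, a Poisson number of children with label $b$ and edge sign $c$, with mean $d(1+\delta cab)/(2|\cC|)$. Let $\tau_x$ be $\sigma_o\sigma_x$ times the product of the signs from $o$ to $x$. In both models the offspring law is Poisson$(d)$, and each edge multiplies $\tau$ by an independent sign of mean $\delta$. Put $W_i=(d\delta)^{-i}\sum_{x\text{ at depth }i}\tau_x$.

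\begin{claim}\label{cl:mart}
If $d\delta^2>1$, then $W_i$ converges in $L^2$ to a limit $W$ with $\E W=1$. Almost surely, $W\neq0$ if and only if the tree is infinite.
\end{claim}

\begin{proof}
$W_i$ is a martingale whose $i$-th increment has variance $(d\delta^2)^{-i}$. So it converges, and $W$ has finite positive variance. Given the first $i$ generations, $W=(d\delta)^{-i}\sum_x\tau_xW^{(x)}$, where $x$ runs over generation $i$ and the $W^{(x)}$ are independent copies of $W$. At least half of the $\tau_x$ are equal. By the central limit theorem, the largest atom of this sum tends to $0$ as the number of terms grows. If the tree is infinite, the generation sizes tend to infinity almost surely.
\end{proof}

The \emph{depth-$i$ neighborhood} of a set of roots consists of the vertices within distance $i$, their labels, and the signed edges that have an end at distance less than $i$.

\begin{claim}\label{cl:couple}
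(a) For any $m\le\sqrt n$, the depth-$i$ neighborhood of a fixed number of roots can be coupled with independent broadcast trees, with failure probability $O(m^2/n+d^i/m)$.

(b) With probability at least $1-n^{-10}$, in the planted or null model, all degrees are at most $\Delta$ and every ball of radius $i$ has $O((4d)^i\log n)$ vertices, for all $i$.
\end{claim}

\begin{proof}
(a) The trees have more than $m$ vertices with probability $O(d^i/m)$. Fix a labeled signed forest with at most $m$ vertices, $j$ of them at depth less than $i$. Its probability in the graph is $1+O(m^2/n)$ times its probability in the trees. Indeed, choosing distinct vertices and excluding extra edges among them contributes a factor $1+O(m^2/n)$. Each outside vertex, averaged over its label, avoids the $j$ interior vertices with probability $1-jp+O(j^2p^2)$. The product of these probabilities is $e^{-dj}(1+O(m^2/n))$.

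(b) Given $\sigma$ and a ball, the size of the next sphere is a sum of independent indicators, with mean at most $2d$ times the size of the current sphere. Apply the Chernoff bound inductively, and apply it once more to each degree.
\end{proof}

\section{Proposed Method}
\label{sec:method}

The argument has three parts.

\begin{enumerate}
\item We construct a contraction $Z$, which is cheap to block encode, such that $\|Zf\|$ is nearly proportional to $|\langle\sigma,f\rangle|$. Applying it to the sum and the difference of two BFS leaf vectors proves Theorem~\ref{thm:upper}.
\item We record the probes of an arbitrary algorithm in a database $D$, held in superposition. Attaching the distribution $\pi_D$ to $D$ turns the null computation into the planted one, with error about $\sqrt{\|P_D\|/n}$ per probe.
\item We show that after $T\le n^{\gamma-\eps}$ probes $\|P_D\|$ is at most about $T^\alpha$, although $D$ may contain polynomially many independent cycles. The total error is then about $\sqrt{T^{2+\alpha}/n}$, which proves Theorem~\ref{thm:lower}.
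\end{enumerate}

\spara{The algorithm.} We may assume $\eps\le1/4$. Choose $d_0<d$ with $d_0\delta^2>1$ and $\log d_0/\log(d_0^3\delta^2)\le\gamma+\eps/4$. Set
\[
h=\Big\lfloor\frac{\log n}{\log(d_0^3\delta^2)}\Big\rfloor,\qquad s=\lfloor n^{\eps/8}\rfloor,\qquad \ell=\lfloor c_0\log n\rfloor,
\]
where the constant $c_0>0$ is so small that $(4d)^\ell\log^2n\le s$ for large $n$. Choose a constant $0<\eta<1/4$ with $(d_0\delta^2)^\ell\ge n^{4\eta}$. Put $J=\lceil1/\eta\rceil+1$ and $d_1=(d-d_0)/J$.

The algorithm independently assigns each pair to layer $0$ with probability $d_0/d$, and to each of the layers $1,\dots,J$ with probability $d_1/d$. Let $G_i$ consist of the edges in layer $i$, and let $X_i$ be its signed adjacency matrix. Then $G_0$ follows \eqref{eq:model} with $d_0$ in place of $d$. We use Claims~\ref{cl:mart} and~\ref{cl:couple}(a) with this value.

Define a symmetric matrix $\Phi_i$ as follows. If $x$ and $y$ are at distance $i$ in $G_0$ and their shortest path is unique, $\Phi_i(x,y)$ is the product of its signs. All other entries are $0$. Put $\lambda=(d_0\delta)^\ell$ and
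\[
\Gamma=\sin\Big(\frac{\Phi_\ell}{\lambda\log^2n}\Big),\qquad
Y_i=\frac{X_i-\chi\,(d_1/n)\mathbf 1\mathbf 1^\top}{\Delta+d_1},\qquad
Z=\Gamma Y_J\,\Gamma Y_{J-1}\cdots\Gamma Y_1 .
\]
Here the sine is a function of the matrix, applied to its eigenvalues. The constant $\chi$ is $0$ in the signed model and $1$ in the block model.

On the event of Claim~\ref{cl:couple}(b), a row of $\Phi_\ell$ has at most $s$ nonzero entries and takes at most $s$ probes to compute. The projection $\mathbf 1\mathbf 1^\top/n$ needs no probes. By Theorem~\ref{thm:sparse}, $Z$ has a block encoding of cost $O(s^2)$, whose error $O(n^{-10})$ is negligible below. We stop each row computation after $s$ probes, so the bound on the cost holds for every input.

\begin{algorithm}[t]
\caption{\label{alg:main} Quantum-Sign-Prediction$(u,v)$}
\begin{algorithmic}
\STATE Assign the pairs to layers at random.
\STATE By BFS in $G_0$, compute the columns $f_u$ and $f_v$ of $\Phi_h$.
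\STATE If either search meets more than $d_0^h\log n$ vertices, or either column is zero, output a fair coin.
\STATE Estimate $A_+\approx\|Z(f_u+f_v)\|$ and $A_-\approx\|Z(f_u-f_v)\|$ by Theorem~\ref{thm:ae}, with $M=d_0^h\,n^{\eps/4}$.
\STATE Output a random sign with mean $(A_+^2-A_-^2)/(A_+^2+A_-^2)$, where $0/0=0$.
\end{algorithmic}
\end{algorithm}

Write $\bs=\sigma/\sqrt n$. The first lemma says that $\Gamma$ shrinks a typical vector by a power of $n$, but shrinks $\bs$ only by a power of $\log n$.

\begin{lemma}\label{lem:filter}
In the planted and null models, $\|\Gamma\|_F^2\le n^{1-4\eta}$ \whp. In the planted model, $\bs^\top\Gamma\bs\ge1/(4\log^2n)$ \whp.
\end{lemma}

\begin{proof}
A given path of length $\ell$ lies in $G_0$ with probability $(d_0/n)^\ell$. So $\E\|\Phi_\ell\|_F^2\le nd_0^\ell$. Markov's inequality and $|\sin t|\le|t|$ give $\|\Gamma\|_F^2\le n(d_0\delta^2)^{-\ell}\le n^{1-4\eta}$ \whp.

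Let $w_x=\sigma_x(\Phi_\ell\sigma)_x/\lambda$. By Claim~\ref{cl:couple}(a) with $m=n^{1/3}$, for $x\ne y$ the pair $(w_x,w_y)$ equals a pair of independent copies of $W_\ell$, except with probability $O(n^{-1/4})$. Also $|w_x|\le n$ always, and $|w_x|\le s\le n^{1/32}$ except with probability $n^{-10}$. Since $W_\ell$ is bounded in $L^2$, it follows that
\[
\E w_x=1+o(1),\qquad \E w_xw_y=1+o(1),\qquad \E w_x^2=O(1).
\]
By the inequalities of Chebyshev and Markov, \whp $\bs^\top\Phi_\ell\bs\ge\lambda/2$ and $\|\Phi_\ell\bs\|^2\le\lambda^2\log n$. Since $\sin t\ge t-t^2/2$ for all real $t$,
\[
\bs^\top\Gamma\bs\ \ge\ \frac1{2\log^2n}-\frac{1}{2\log^3n}\ \ge\ \frac1{4\log^2n}.\qedhere
\]
\end{proof}

Each fresh layer $Y_i$ scrambles a vector while keeping part of its component along $\bs$. This lets us apply the filter repeatedly.

\begin{lemma}\label{lem:measure}
Let $f$ be a vector determined by $G_0$. In the planted model, \whp
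\[
\sqrt n\,\|Zf\|=(1+o(1))\,\omega\,|\langle\sigma,f\rangle|+O(\|f\|\log n),
\]
where $\omega\ge(\log n)^{-O(1)}$ depends only on $G_0$ and $\sigma$. In the null model the same holds with $\omega=0$.
\end{lemma}

\begin{proof}
Let $\|f\|=1$. Put $f_0=f$, $f_i=\Gamma Y_if_{i-1}$ and $a_i=\langle\bs,f_i\rangle$. Condition on $\sigma$ and $G_0,\dots,G_{i-1}$, and suppose that their degrees are at most $\Delta$. The entries of $X_i$ above the diagonal are independent. A pair that is an edge of an earlier layer has entry $0$. Any other pair has entry $c$ with probability $d_1(1+\delta c\sigma_e)/(n|\cC|)+O(n^{-2})$. Therefore
\[
Y_i=\kappa\,\bs\bs^\top+E_i+E_i',\qquad \kappa=\frac{d_1\delta}{\Delta+d_1},\qquad \|E'_i\|=O(1/n),
\]
where $E_i$ is symmetric with independent centered entries of variance at most $1/n$. In the null model $\kappa=0$.

For a fixed matrix $B$ and vector $g$, independence gives $\E\|BE_ig\|^2\le2\|B\|_F^2\|g\|^2/n$. Apply this with $B=\Gamma$ and with $B=\bs^\top\Gamma$, and put $\zeta=n^{-1/2}\log n$. By Lemma~\ref{lem:filter} and Markov's inequality, \whp for all $1\le i\le J$,
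\[
f_i=\kappa a_{i-1}\Gamma\bs+z_i,\qquad \|z_i\|\le n^{-\eta}\|f_{i-1}\|,\qquad |\langle\bs,z_i\rangle|\le\zeta\|f_{i-1}\|\le\zeta .
\]
In the null model this gives $\|f_J\|\le1/n$. In the planted model, write $\beta=\bs^\top\Gamma\bs$. Then $a_i=(\kappa\beta)^ia_0+O(\zeta)$. From $\|f_i\|\le|a_{i-1}|+n^{-\eta}\|f_{i-1}\|$ we get $\|f_{J-1}\|=O(|a_0|+\zeta)$. Hence
\[
\|f_J\|=\omega|a_0|+O(n^{-\eta}|a_0|+\zeta),\qquad \omega=\kappa^J\beta^{J-1}\|\Gamma\bs\|\ge(\kappa\beta)^J .
\]
Lemma~\ref{lem:filter} gives the lower bound on $\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Algorithm~\ref{alg:main} makes $O(Ms^2\log n)=O(n^{\gamma+\eps})$ probes. Since $d_0^h\le n^{1/2-\Omega(1)}$, Claim~\ref{cl:couple}(a) couples its two searches \whp with independent broadcast trees. By Markov's inequality, \whp neither search is cut short. Put $\mu=(d_0\delta)^h$. On these events
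\[
\langle\sigma,f_u\rangle=\mu\sigma_uW_h,\qquad \langle\sigma,f_v\rangle=\mu\sigma_vW_h',\qquad \|f_u\pm f_v\|^2\le2d_0^h\log n .
\]
The choice of $h$ gives $\mu/\sqrt n=\Theta(d_0^{-h/2})$. So the estimation error $\|f_u\pm f_v\|/M$ is at most $n^{-\Omega(1)}\mu/\sqrt n$. Also $\|f_u\pm f_v\|\log n\le n^{-\Omega(1)}\mu$, because $d_0\delta^2>1$. By Lemma~\ref{lem:measure} and Claim~\ref{cl:mart},
\[
A_\pm=\frac{\omega\mu}{\sqrt n}\big(|\sigma_uW\pm\sigma_vW'|+o(1)\big)\quad\text{in probability},
\]
where $W$ and $W'$ are the independent martingale limits. Up to an event of probability $o(1)$, the algorithm reaches its last step exactly when both trees are infinite. In that case $W,W'\ne0$, and otherwise $WW'=0$. The advantage therefore tends to
\[
\E\,\frac{2WW'}{W^2+W'^2}=2\int_0^\infty\big(\E\,We^{-tW^2}\big)^2\,dt .
\]
The integrand is continuous and equals $1$ at $t=0$, so this constant is positive.

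For detection, take a constant number of roots $u$, enough that all their broadcast trees are finite with probability below $0.005$. Estimate each $\|Zf_u\|$ as before, and answer ``planted'' if some estimate exceeds $e^{-\sqrt{\log n}}\mu/\sqrt n$. In the planted model, a root with an infinite tree passes this test \whp. In the null model, \whp all estimates are at most $n^{-\Omega(1)}\mu/\sqrt n$.
\end{proof}

\spara{The database.} We turn to Theorem~\ref{thm:lower}. We may assume that $\eps<\gamma-1/3$, that the algorithm makes exactly $T=\lfloor n^{\gamma-\eps}\rfloor$ probes, and that it measures only at the end. We first set up a compressed oracle in the sense of \cite{Zha19,HM23}, with one register for each pair of vertices.

The register of a pair $e$ has basis $\ket0$ (no edge) and $\ket c$ for $c\in\cC$. A basis state of all these registers is a signed graph $D$, called the \emph{database}. Define the anti-Hermitian operators
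\[
k_e=\sqrt{\frac p{|\cC|}}\sum_{c}\big(\ket c\bra0-\ket0\bra c\big),\qquad
k_e^\sigma=\sqrt{\frac p{|\cC|}}\sum_{c}\sqrt{1+\delta c\sigma_e}\,\big(\ket c\bra0-\ket0\bra c\big).
\]
Measuring $e^{k_e}\ket0$ or $e^{k_e^\sigma}\ket0$ gives the null or the planted law of the pair, except that the edge probabilities are multiplied by $1-O(p)$. The squared Hellinger distance this causes is $O(p^3)$ per pair and $O(1/n)$ in total. We may therefore use these slightly altered laws from now on.

Let $R=\bigotimes_ee^{k_e}$ and $O=\sum_GO_G\otimes\ket G\bra G$. Run the algorithm with the pair registers initially in the state $R\ket\emptyset$, using $O$ for each probe. At any time the state is
\begin{equation}\label{eq:Psi}
\Psi=\sum_G\sqrt{\Pr\nolimits_{\rm null}[G]}\;f(G)\otimes\ket G ,
\end{equation}
where the unit vector $f(G)$ is the state of the algorithm on input $G$. The \emph{null run} follows $\psi=R^{-1}\Psi$. It starts with the empty database. A probe at $x$ involves only the pairs containing $x$, so in the null run a probe acts as
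\[
e^{-K}Oe^{K},\qquad K=\sum_x\ket x\bra x\otimes\sum_{y\ne x}k_{xy}.
\]
The \emph{planted run} has one more register, which holds $\sigma$ and starts in the uniform superposition. There a probe acts as $e^{-\tK}Oe^{\tK}$, where $\tK$ is defined like $K$ with $k^\sigma_{xy}$ in place of $k_{xy}$, controlled on $\sigma$. The changes of basis act only on the pair registers. So the null run gives the correct law of the output, and the planted run gives the correct joint law of the output and $\sigma$.

We compare the two runs through the isometry
\[
V\ket D=\ket D\otimes\sum_\sigma\sqrt{\pi_D(\sigma)}\,\ket\sigma .
\]
It maps the initial null state to the initial planted state. It commutes with the algorithm's own unitaries. It also commutes with $O$, which is diagonal in $D$. It remains to compare $\tK V$ with $VK$.

\begin{lemma}\label{lem:step}
If $\psi$ is supported on databases with maximum degree at most $\Delta$ and $\|P_D\|\le\Lambda$, then $\|(\tK V-VK)\psi\|=O(\sqrt{\Delta\Lambda/n})\,\|\psi\|$.
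\end{lemma}

\begin{proof}
The operators are block diagonal in the probed vertex $x$, so fix $x$. Write $\psi=\sum_D\psi(D)\otimes\ket D$. If $\{x,y\}$ is not an edge of $D$, let $D_{yc}$ be $D$ with this edge added with sign $c$. Put $b_{yc}=\sqrt{1+\delta c\,C_D(x,y)}\ge\sqrt{1-\delta}$. Bayes' rule reads
\begin{equation}\label{eq:bayes}
\sqrt{1+\delta c\sigma_x\sigma_y}\,\sqrt{\pi_D(\sigma)}=b_{yc}\sqrt{\pi_{D_{yc}}(\sigma)} .
\end{equation}
Suppose that $D$ is a subgraph of a database in the support of $\psi$. Then $\|C_D\|\le\Lambda$ by Claim~\ref{cl:paths}. As $C_D$ is positive semidefinite with unit diagonal, $\sum_yC_D(x,y)^2\le\Lambda$. Thus
\begin{equation}\label{eq:b}
\sum_{y,c}(b_{yc}-1)^2=O(\Lambda),\qquad \sum_{y,c}(b_{yc}^{-1}-1)^2=O(\Lambda).
\end{equation}

Consider first the terms of $\tK V-VK$ that add an edge. By \eqref{eq:bayes} they send $\ket D$ to
\[
\sqrt{p/|\cC|}\,\sum_{y,c}(b_{yc}-1)V\ket{D_{yc}}.
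\]
Each database arises from at most $\Delta+1$ databases in the support. By Cauchy--Schwarz and \eqref{eq:b}, this part has squared norm $O(p\Delta\Lambda)\|\psi\|^2$.

Now consider the terms that delete an edge. By \eqref{eq:bayes}, their coefficient of $\ket D\ket\sigma$ is
\[
-\sqrt{\frac{p\,\pi_D(\sigma)}{|\cC|}}\;\sum_{y,c}\Big(\frac{\delta c\,\sigma_x\sigma_y}{b_{yc}}+\frac1{b_{yc}}-1\Big)\psi(D_{yc}).
\]
For any vectors $\xi_y$ we have $\E_{\pi_D}\|\sum_y\sigma_y\xi_y\|^2\le\|C_D\|\sum_y\|\xi_y\|^2$. Use this for the first term in the parentheses, and use Cauchy--Schwarz with \eqref{eq:b} for the rest. The squared coefficients, summed over $\sigma$, total $O(p\Lambda)\sum_{y,c}\|\psi(D_{yc})\|^2$. When we sum over $D$, each database in the support is counted at most $\Delta$ times.
\end{proof}

\spara{Subgraphs of the database.} From here on we study only the null run. A \emph{snapshot} is a state $e^{tK}\psi$, where $0\le t\le1$ and $\psi$ is the state just before or just after a probe. The snapshots include all the states passed through while $e^K$ and $e^{-K}$ are applied continuously. Probabilities refer to measuring $D$ in a snapshot.

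\begin{lemma}\label{lem:crude}
In every snapshot, for every set $F$ of pairs, $\Pr[F\subseteq D]\le(4p)^{|F|}$.
\end{lemma}

\begin{proof}
Work with the state $\Psi$ of \eqref{eq:Psi}, in the block where the probed vertex is $x$. The event $e\in D$ is a projection $I-\ket w\bra w$, where $w$ is at angle at most $\sqrt p$ from $\ket 0$. This projection is within $\sqrt p$ of $I-\ket0\bra0$ in norm. Hence
\[
I-\ket w\bra w\preceq2(I-\ket0\bra0)+2pI .
\]
Take the tensor product over $e\in F$. The right side is diagonal in $G$ and does not depend on $x$. Its expectation in $\Psi$ is at most $(2p+2p)^{|F|}$.
\end{proof}

This lemma lets the database branch at rate $4d$, which would give the wrong exponent. We now remove the factor $4$ for the subgraphs that matter. Put
\[
N=2(T+1)\Delta,\qquad r=\lceil\log_dN\rceil,\qquad k=\sqrt{N^3/n}\ge1 .
\]
Since $\gamma<1/2$ and $\delta^2=d^{\alpha-1}$, for large $n$ we have
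\begin{equation}\label{eq:param}
d^{2r}\le n^{1-\eps},\qquad \delta^{2r}\le N^{\alpha-1},\qquad k^2\delta^{2r}\le N^{2+\alpha}/n\le n^{-2\eps}.
\end{equation}
An \emph{$m$-pattern} is a graph built from one path by attaching at most $m$ further paths, one at a time. Each new path meets the current graph exactly in one or both of its ends, and all the paths have length at most $2r$. For fixed $m$ there are $(\log n)^{O(1)}$ such graphs.

\begin{lemma}\label{lem:sharp}
Fix $m$, and let $F$ be an $m$-pattern with $v_F$ vertices and $L$ edges. Just before or after any probe, the expected number of embeddings of $F$ in $D$ is at most $n^{v_F+o(1)}p^L$, uniformly in $F$.
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to a mixed difference.} Let $G$ be a null graph, let $\varphi$ be a uniform injection of the vertices of $F$ into $[n]$, and give the edges of $F$ uniform signs from $\cC$, all independently. For a set $S$ of edges of $F$, let $G+\varphi S$ be $G$ with the pairs of $\varphi S$ overwritten by these signed edges. With $f$ as in \eqref{eq:Psi}, define
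\[
g(S)=f(G+\varphi S),\qquad \hat g(S)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}g(S'),
\]
so that $g(S)=\sum_{S'\subseteq S}\hat g(S')$. For a random vector $\xi$ write $\tnorm{\xi}^2=\E\|\xi\|^2$.

The projection onto $e\in D$ acts on $f$ as $I-\E_e$, where $\E_e$ averages over the value of the pair $e$. For a function of a single pair, $\E\|f-\E f\|^2\le p\,\E_c\|f(c)-f(0)\|^2$. This inequality between positive semidefinite forms tensorizes, and so
\[
\Pr[\varphi F\subseteq D]\le p^L\,\E\big[\|\hat g(F)\|^2\ \big|\ G\text{ has no edge in }\varphi F\big]\le2p^L\tnorm{\hat g(F)}^2 .
\]
It suffices to prove $\tnorm{\hat g(F)}\le n^{o(1)}$. Note that $L=O(\log n)$.

\emph{Step 2: sets with many components.} Let $S$ have components $S_1,\dots,S_j$, each with at least one edge. We claim that
\begin{equation}\label{eq:hybrid}
\tnorm{\hat g(S)}\le2^L\big(4T\sqrt{L/n}\big)^j\le2^Ln^{-\eps j}.
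\end{equation}
The signs $(-1)^{|S_i\setminus S_i'|}$ sum to zero over $S_i'\subseteq S_i$. Hence $\hat g(S)$ is a signed sum, over at most $2^L$ choices of subsets $S_i'\subseteq S_i$, of the vectors
\begin{equation}\label{eq:mixed}
\sum_{I\subseteq[j]}(-1)^{j-|I|}\,g\Big(\bigcup_{i\in I}S_i'\Big).
\end{equation}
Different components change different rows of the input. So the oracle in the term $I$ is $O_I=O_G+\sum_{i\in I}H_i$, where $\|H_i\|\le2$ and $H_i$ vanishes unless the probed vertex lies in $\varphi S_i$. The operator $H_i$ depends on $\varphi$ only through its values on $S_i$.

Expand every probe in this way. In \eqref{eq:mixed}, exactly the products that contain all of $H_1,\dots,H_j$ survive. Group them by the times at which the $H_i$ first occur. There are at most $T^j$ groups. Each group sums to a single product, which has $H_i$ at its time of first occurrence. At every other probe it has the unitary $O_I$, where $I$ is the set of indices seen so far.

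The vector on which $H_i$ first acts depends on $\varphi$ only through the components seen earlier. Given their positions, any vertex lies in $\varphi S_i$ with probability at most $4L/n$. So $H_i$ multiplies the expected squared norm by at most $16L/n$. This proves \eqref{eq:hybrid}.

\emph{Step 3: the top coefficient.} Choose a constant $j_0\ge1$ with $n^{\eps j_0}\ge4^L$. Define $g'$ by deleting from the expansion of $g$ all coefficients $\hat g(S)$ for which $S$ has more than $j_0$ components. By \eqref{eq:hybrid}, $\tnorm{g'(S)}\le2$ for all $S$. As $F$ is connected, $g'$ still has top coefficient $\hat g(F)$.

Along each defining path of $F$, a set $S$ forms maximal runs of edges, separated by gaps. The defining paths are glued together by at most $2m$ vertex identifications. So a set with at most $j_0$ components has at most $j_0+2m$ runs, and hence $O(1)$ gaps.

Let $A$ consist of every $\lceil\sqrt L\rceil$-th edge of each defining path, so that $|A|\le\sqrt L$. A set that contains $A$ and has at most $j_0$ components misses at most $L_0=O(\sqrt L)$ edges of $F$. For $S\subseteq F\setminus A$ put
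\[
q(S)=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}g'(S\cup A').
\]
Then $\tnorm{q(S)}\le2^{|A|+1}$. Moreover $q(S)$ is the sum of the retained coefficients $\hat g(S')$ with $A\subseteq S'\subseteq A\cup S$. So it vanishes unless $A\cup S$ misses at most $L_0$ edges. Finally $\hat g(F)=\sum_{S\subseteq F\setminus A}\pm q(S)$, which gives
\[
\tnorm{\hat g(F)}\le(L+1)^{L_0}\,2^{|A|+1}=e^{O(\sqrt L\log(L+1))}=n^{o(1)}.\qedhere
\]
\end{proof}

Let $\theta>0$ be a small constant, to be chosen last. Let $C_0$ be a large constant that depends only on $d$.

\begin{definition}[Tame databases]
A database is \emph{tame} if the following hold.
\begin{enumerate}[(i)]
\item Its degrees are at most $\Delta$, and it has at most $N$ non-isolated vertices.
\item Every subgraph with $j$ vertices has at most $(1+C_0/\log n)j+C_0$ edges.
\item At most $n^\theta$ paths of length at most $2r$ join any two vertices. For $i\le2r$, at most $n^\theta d^i$ paths of length $i$ start at any vertex.
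\item Its cycle rank is at most $n^\theta k$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:tame}
For every fixed $\theta>0$, in every snapshot the database is tame with probability $1-O(n^{-10})$.
\end{lemma}

\begin{proof}
Let $x$ denote the probed vertex. We use twice that $e^{tK}$ and $O$ do not change the joint law of $x$ and $D-x$.

(i) By Lemma~\ref{lem:crude}, some degree exceeds $\Delta$ with probability at most $n\binom n\Delta(4p)^\Delta=n^{-\omega(1)}$. By the observation above and induction, $D$ has at most $i\Delta$ edges after $i$ probes, and at most $(T+1)\Delta$ edges in any snapshot, except with probability $n^{-\omega(1)}$. So (i) fails with probability $n^{-\omega(1)}$.

(ii) Given (i), it suffices to consider $j\le N$. By Lemma~\ref{lem:crude}, the expected number of subgraphs with $j$ vertices and $j+i$ edges is at most
\[
\Big(\frac{en}j\Big)^j\Big(\frac{2edj}n\Big)^{j+i}\le(2e^2d)^j\,n^{-i/2}.
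\]
For large $C_0$, the sum over $j\le N$ and $i>C_0(1+j/\log n)$ is $O(n^{-10})$.

(iii) First consider a state just before or after a probe, and fix $m$. Build the union of the paths of length at most $2r$ between two given vertices, one path at a time. Each path contributes segments that meet the current graph exactly in their two ends, and each segment raises the cycle rank by one. If the rank reaches $m$, then $D$ contains an $m$-pattern with $v_F-L=1-m$ and $L\le2r(m+1)$. By Lemma~\ref{lem:sharp} and \eqref{eq:param}, the probability that $D$ contains any such pattern is at most
\[
n^{1-m+o(1)}d^{2r(m+1)}\le n^{2-\eps m}.
\]
If the rank stays below $m$, there are at most $2^m$ paths, since they lie in one coset of the cycle space.

Next, any $m$ vertices in the ball of radius $i\le2r$ about a vertex $y$ are joined to $y$ by a subtree of a BFS tree. This subtree is an $m$-pattern with at most $mi$ edges. By Lemma~\ref{lem:sharp}, the $m$-th powers of the sizes of all $n$ balls have expected sum at most $n^{1+o(1)}d^{mi}$.

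Take $m$ large and use Markov's inequality. With probability $1-O(n^{-10})$, both bounds in (iii) hold with $\theta/3$ in place of $\theta$. In a general snapshot these bounds hold for $D-x$ with at least the same probability. A path through $x$ splits into at most two paths of $D-x$, each ending at one of at most $\Delta$ neighbors of $x$. This gives (iii) for $D$.

(iv) Write $K=K_0+K_+-K_+^\dagger$. Here $K_+$ collects the terms that add an edge between two vertices that are already connected, and $K_0$ preserves the cycle rank. For a database satisfying (i), there are at most $N$ pairs at $x$ where such an edge can be added, and at most $\Delta$ where an edge can be deleted. Cauchy--Schwarz, as in Lemma~\ref{lem:step}, shows that on these databases $K_+$ and $K_+^\dagger$ have norm at most $\rho=\sqrt{pN(\Delta+1)}$.

Let $\mathsf Q$ be the diagonal operator equal to one plus the cycle rank, and fix $m$. Neither $O$ nor the algorithm's unitaries change $\|\mathsf Q^m\psi\|$. Along $\psi_t=e^{\pm tK}\psi$, since $K$ is anti-Hermitian,
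\[
\frac{d}{dt}\|\mathsf Q^m\psi_t\|\le\|[\mathsf Q^m,K]\psi_t\|\le O_m(\rho)\,\|\mathsf Q^{m-1}\psi_t\|+n^{-\omega(1)} .
\]
The last term accounts for databases that violate (i). The total time is $2T$, so induction on $m$ gives $\|\mathsf Q^m\psi\|=O_m((1+T\rho)^m)$ in every snapshot. Now $1+T\rho\le n^{o(1)}k$, and Markov's inequality with large $m$ gives (iv).
\end{proof}

\spara{Paths in a tame database.} The next lemma is deterministic. Up to a factor $n^{O(\theta)}$, the path matrix of a tame database has norm no larger than that of a $d$-ary tree with $N$ vertices.

\begin{lemma}\label{lem:norm}
If $\theta$ is small enough and $D$ is tame, then
\[
\|P_D\|\le n^{O(\theta)}N^\alpha\qquad\text{and}\qquad P_D(u,v)\le n^{O(\theta)}\big(\delta^{\operatorname{dist}_D(u,v)}+n^{-2\eps}\big).
\]
The constants in $O(\theta)$ do not depend on $\theta$.
\end{lemma}

\begin{proof}
We divide the paths into three classes.

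\emph{Class 1: paths of length at most $2r$.} We first split each edge fractionally between its ends. Consider the flow problem in which each edge sends one unit to its ends, and each vertex accepts at most $1+C_0/\log n$. By (ii) and the max-flow min-cut theorem, all but $C_0$ units can be routed. Assign the remainder to the ends arbitrarily. This gives shares $o(x,y)\ge0$ with
\[
o(x,y)+o(y,x)=1\ \text{ on each edge},\qquad \sum_yo(x,y)\le1+a(x),
\]
where the numbers $a(x)\ge0$ sum to at most a constant $C_1$ along any path of length at most $2r$.

For a path $x_0,x_1,\dots$ put $t_i=o(x_{i-1},x_i)$. The constraint at $x_i$ says that
\begin{equation}\label{eq:share}
\sum_{y\ne x_{i-1}}o(x_i,y)\le t_i+a(x_i).
\end{equation}
Call the path \emph{ascending} if all $t_i\ge1/3$. Give an ascending path of length $i\ge1$ the mass $t_i\prod_{0<j<i}(1+3a(x_j))^{-1}$. By \eqref{eq:share}, its ascending one-step extensions have no more mass in total than it has. The paths of length $1$ from $x_0$ have total mass at most $1+C_1$. Each ascending path of length at most $2r$ has mass at least $e^{-3C_1}/3$. So for each $i\le2r$, only $O(1)$ ascending paths of length $i$ start at $x_0$.

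The matrix counting ascending paths of length $i$ thus has row sums $O(1)$. By (iii) its column sums are at most $n^\theta d^i$. So its norm is $O(n^{\theta/2}d^{i/2})$.

Cut any path of length at most $2r$ greedily into segments that alternately have all $t_i\ge1/3$ and all $t_i\le2/3$. A segment of the second kind is an ascending path read backwards. It starts with a value below $1/3$, and the next segment starts with a value above $2/3$. By \eqref{eq:share}, $t_{i+1}\le t_i+a(x_i)$, so the increases of $t$ total at most $C_1$. Hence there are $O(1)$ segments.

Sum over the $(\log n)^{O(1)}$ choices of segment lengths. The matrix counting all paths of length $i\le2r$ then has norm at most $n^{O(\theta)}d^{i/2}$. Class 1 contributes at most
\[
n^{O(\theta)}\sum_{i\le2r}(d\delta^2)^{i/2}\le n^{O(\theta)}N^\alpha
\]
to $\|P_D\|$. By (iii), it contributes at most $n^\theta\delta^{\operatorname{dist}_D(u,v)}$ to $P_D(u,v)$.

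\smallskip
For longer paths we use the $2$-core of $D$, which is what remains after repeatedly deleting vertices of degree at most one. Let $B$ consist of the vertices of degree at least three in the $2$-core, together with one vertex from each component of the $2$-core that is a cycle. By (iv), $|B|\le2n^\theta k$. The graph $D-B$ is a forest, and each of its components is joined to $B$ by at most two edges. Two facts follow. From any vertex, at most two paths end in $B$ without meeting $B$ earlier. A path between two vertices of $B$ with no interior vertex in $B$ is determined by its first edge.

The \emph{middle} of a path is the part between its first and last vertices in $B$.

\emph{Class 2: paths longer than $2r$ that avoid $B$ or have a middle of length at most $2r$.} By (iii), at most $1+4n^\theta$ such paths join two given vertices. By \eqref{eq:param} they contribute at most $5n^\theta\delta^{2r}\le5n^{\theta-2\eps}$ to each entry. By (i), they contribute at most $5n^\theta N\delta^{2r}\le5n^\theta N^\alpha$ to the norm.

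\emph{Class 3: paths with a middle longer than $2r$.} Their contribution is entrywise at most $U^\top HU$, with $U$ and $H$ defined as follows. For $z\in B$, the entry $U(z,x)$ sums $\delta^{\text{length}}$ over the paths from $z$ to $x$ with no other vertex in $B$. For $z,z'\in B$, the entry $H(z,z')$ sums $\delta^{\text{length}}$ over the paths from $z$ to $z'$ that are longer than $2r$.

Among the paths of length $i$ counted by $U$, at most two end at a given vertex. At most $2N$ start at a given vertex, and at most $n^\theta d^i$ do so if $i\le r$. Therefore
\[
\|U\|\le\sum_{i\le r}\delta^i\sqrt{2n^\theta d^i}+\sum_{i>r}2\delta^i\sqrt N=O(n^{\theta/2}N^{\alpha/2}).
\]

Now take a path counted by $H$. Follow it to its last vertex in $B$ within the first $2r$ steps, and then on to its next vertex in $B$. This initial piece is longer than $2r$. From a given start there are at most $b=|B|n^\theta\Delta$ choices for it. Repeat while the remaining length exceeds $2r$. The final remainder also has at most $b$ choices. For small $\theta$, \eqref{eq:param} bounds every row sum of the symmetric matrix $H$ by
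\[
b\sum_{j\ge1}(b\,\delta^{2r})^j\le2b^2\delta^{2r}\le n^{O(\theta)-2\eps}.
\]
So Class 3 contributes at most $n^{O(\theta)}N^\alpha$ to the norm. As the column sums of $U$ are at most $2$, it contributes at most $n^{O(\theta)-2\eps}$ to each entry.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Split a snapshot $\xi$ into its tame part and the rest. By Lemma~\ref{lem:tame} the rest has norm $O(n^{-5})$, while $\|K\|$ and $\|\tK\|$ are $O(\sqrt n)$. Lemmas~\ref{lem:step} and~\ref{lem:norm} apply to the tame part. Hence
\[
\|(\tK V-VK)\xi\|\le\nu:=n^{O(\theta)}\sqrt{N^\alpha/n}.
\]
Let $\psi$ be the null state just before or after a probe. Differentiating $e^{(1-t)\tK}Ve^{tK}\psi$ in $t$ gives
\[
\|e^{\tK}V\psi-Ve^K\psi\|\le\int_0^1\|(\tK V-VK)e^{tK}\psi\|\,dt\le\nu .
\]
The states $\psi$ and $\psi'$ before and after a probe satisfy $Oe^K\psi=e^K\psi'$. Since $O$ commutes with $V$, we obtain
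\[
\|e^{-\tK}Oe^{\tK}V\psi-V\psi'\|\le2\nu .
\]
Sum over the probes. The final planted state is within $2T\nu$ of $V\psi_{\rm final}$, where $\psi_{\rm final}$ is the final null state. By \eqref{eq:param}, $2T\nu\le n^{O(\theta)-\eps}$, which is $o(1)$ for small $\theta$.

The isometry $V$ does not act on the algorithm's registers. So the two output distributions are at distance $o(1)$, which is the statement about detection.

For prediction, measure the output $\hat s$, the database $D$ and the labels $\sigma$ in the state $V\psi_{\rm final}$. Given $\hat s$ and $D$, the labels have law $\pi_D$. The advantage is therefore at most $\E|C_D(u,v)|+o(1)$. By Lemma~\ref{lem:crude}, the expected number of $u$--$v$ paths of length $i$ in $D$ is at most $(4d)^i/n$. So \whp $\operatorname{dist}_D(u,v)\ge\log n/(2\log(4d))$. For small $\theta$, Claim~\ref{cl:paths} and Lemmas~\ref{lem:tame} and~\ref{lem:norm} now give $|C_D(u,v)|=o(1)$ \whp. Since $|C_D(u,v)|\le1$ always, the advantage is $o(1)$.
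\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Use the signed model with $\delta=1-a$ and a constant $d>\max\{\delta^{-2},(1/2-b)^{-2}\}$. The graph has $(1+o(1))dn/2$ edges \whp. In the planted model its frustration is \whp at most $a/2+o(1)$. In the null model, given such a graph, Hoeffding's inequality and a union bound show that the frustration is below $b$ with probability at most
\[
2^n\exp\big(-(1+o(1))(1/2-b)^2dn\big)=o(1).
\]
An algorithm for the gap problem would thus distinguish the two models with constant bias. Apply Theorem~\ref{thm:lower} and recall that $\gamma>1/3$.
\end{proof}

\section{Related Work}
\label{sec:related}

Mitzenmacher and Tsourakakis \cite{MT16} recover two clusters from $n^{1+o(1)}$ measurements at constant noise. Mazumdar and Saha \cite{MS17} proved a lower bound on the number of measurements, and Larsen, Mitzenmacher and Tsourakakis \cite{LMT20} reduced the upper bound to $O(n\log n/\delta^2+\log^2n/\delta^6)$. For constant degree and full access to the graph, the block model can be solved with constant advantage exactly when $d\delta^2>1$ \cite{MNS15,Mas14,MNS18}. For the signed model, also called the censored block model, see \cite{LMX15,SKLZ15,AB20}. Our matrix $\Phi_\ell$ is a signed relative of Massouli\'e's path matrix \cite{Mas14} and of the distance matrix of \cite{SM19}. Comparing BFS spheres through reserved edges is an idea of Abbe and Sandon \cite{AS15}.

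For classical algorithms with adjacency lists, the $\sqrt n$ barrier is due to Goldreich and Ron \cite{GR02}. Chiplunkar, Kapralov, Khanna, Mousavifar and Peres \cite{CKKMP18} studied signed detection on random regular graphs under the name NoisyParities. They proved that it needs $n^{1/2+\Omega(q)}$ classical queries at noise rate $q$, and Yoshida \cite{Yos11} had earlier proved a related bound for Max-Cut. Corollary~\ref{cor:gap} is a quantum counterpart of these results. A recent preprint of Wan and Xu \cite{WX26} also concerns the effect of noise on the birthday scale. Classical sublinear clustering oracles for worst-case graphs with well-separated clusters appear in \cite{GKLMS21,KK26}.

Ambainis, Childs and Liu \cite{ACL11} test bipartiteness and expansion of bounded-degree graphs with roughly $n^{1/3}$ quantum queries, and prove a lower bound of roughly $n^{1/4}$ for expansion. Kayal, Sen and Szab\'o \cite{KSS26} recently obtained near-optimal lower bounds for these problems, including $\Omega(n^{1/3}/\log n)$ for testing whether a signed graph is exactly balanced. Growing a set classically in order to shorten a quantum phase is the idea of the collision algorithm of Brassard, H{\o}yer and Tapp \cite{BHT98}, and of Apers's seed sets for quantum walks \cite{Ape19}. Algorithm~\ref{alg:main} follows this plan. What it adds is a filter that works at every noise level above the Kesten--Stigum threshold.

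The compressed oracle is due to Zhandry \cite{Zha19}, who also used it to compare two experiments by relating their databases. Hamoudi and Magniez \cite{HM23} extended it to other product distributions. Our bound on the cycle rank follows the pattern of the bounds for finding many collisions in \cite{LZ19,HM23}. Step 2 of Lemma~\ref{lem:sharp} iterates the hybrid argument of \cite{BBBV97}. The ingredients we believe to be new are the posterior isometry with the estimate of Lemma~\ref{lem:step}, and the description of the database in Lemmas~\ref{lem:sharp} and~\ref{lem:norm}.

\section{Conclusion}
\label{sec:concl}

For two clusters, constant degree and constant positive noise above the Kesten--Stigum threshold, predicting one sign and detecting the clusters both have quantum query exponent $\log d/\log(d^3\delta^2)$. Two classical BFS trees, followed by a quantum estimate of their overlap with the hidden labels, attain it.

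Several questions remain. We have not determined the subpolynomial factors, the best advantage available at this exponent, or the gate complexity. It would also be interesting to treat more than two clusters, for example the cyclic model of \cite{MT16}. The posterior isometry can be defined there too, but Claim~\ref{cl:paths} uses correlation inequalities for binary labels and would need a replacement.

\begin{thebibliography}{CKKMP18}
\small

\bibitem[AB20]{AB20} E.~Abbe and E.~Boix-Adser\`a. An information-percolation bound for spin synchronization on general graphs. \emph{Ann. Appl. Probab.}, 2020. arXiv:1806.03227.

\bibitem[ACL11]{ACL11} A.~Ambainis, A.~M. Childs and Y.-K. Liu. Quantum property testing for bounded-degree graphs. \emph{RANDOM}, 2011.

\bibitem[Ape19]{Ape19} S.~Apers. Quantum walk sampling by growing seed sets. \emph{ESA}, 2019.

\bibitem[AS15]{AS15} E.~Abbe and C.~Sandon. Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. \emph{FOCS}, 2015.

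\bibitem[BBBV97]{BBBV97} C.~H. Bennett, E.~Bernstein, G.~Brassard and U.~Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM J. Comput.}, 1997.

\bibitem[BHMT02]{BHMT02} G.~Brassard, P.~H{\o}yer, M.~Mosca and A.~Tapp. Quantum amplitude amplification and estimation. \emph{Contemp. Math.} 305, 2002.

\bibitem[BHT98]{BHT98} G.~Brassard, P.~H{\o}yer and A.~Tapp. Quantum cryptanalysis of hash and claw-free functions. \emph{LATIN}, 1998.

\bibitem[CKKMP18]{CKKMP18} A.~Chiplunkar, M.~Kapralov, S.~Khanna, A.~Mousavifar and Y.~Peres. Testing graph clusterability: algorithms and lower bounds. \emph{FOCS}, 2018. arXiv:1808.04807.

\bibitem[Fis67]{Fis67} M.~E. Fisher. Critical temperatures of anisotropic Ising lattices II: general upper bounds. \emph{Phys. Rev.} 162, 1967.

\bibitem[Gin70]{Gin70} J.~Ginibre. General formulation of Griffiths' inequalities. \emph{Comm. Math. Phys.} 16, 1970.

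\bibitem[GKLMS21]{GKLMS21} G.~Gluch, M.~Kapralov, S.~Lattanzi, A.~Mousavifar and C.~Sohler. Spectral clustering oracles in sublinear time. \emph{SODA}, 2021. arXiv:2101.05549.

\bibitem[GR02]{GR02} O.~Goldreich and D.~Ron. Property testing in bounded degree graphs. \emph{Algorithmica}, 2002.

\bibitem[GSLW19]{GSLW19} A.~Gily\'en, Y.~Su, G.~H. Low and N.~Wiebe. Quantum singular value transformation and beyond. \emph{STOC}, 2019.

\bibitem[HM23]{HM23} Y.~Hamoudi and F.~Magniez. Quantum time--space tradeoff for finding multiple collision pairs. \emph{ACM Trans. Comput. Theory}, 2023.

\bibitem[KK26]{KK26} M.~Kapralov and E.~Kochetkova. Sublinear time clustering: taming random walks in arbitrary noise. arXiv:2612.37239, 2026.

\bibitem[KS66]{KS66} H.~Kesten and B.~P. Stigum. Additional limit theorems for indecomposable multidimensional Galton--Watson processes. \emph{Ann. Math. Statist.} 37, 1966.

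\bibitem[KSS26]{KSS26} C.~Kayal, S.~Sen and D.~Szab\'o. Near-optimal quantum query lower bounds on bipartiteness and expansion testing in the bounded-degree graph model. arXiv:2610.01752, 2026.

\bibitem[LC17]{LC17} G.~H. Low and I.~L. Chuang. Optimal Hamiltonian simulation by quantum signal processing. \emph{Phys. Rev. Lett.} 118, 2017.

\bibitem[LMT20]{LMT20} K.~G. Larsen, M.~Mitzenmacher and C.~E. Tsourakakis. Clustering with a faulty oracle. \emph{WWW}, 2020.

\bibitem[LMX15]{LMX15} M.~Lelarge, L.~Massouli\'e and J.~Xu. Reconstruction in the labelled stochastic block model. \emph{IEEE Trans. Netw. Sci. Eng.}, 2015.

\bibitem[LZ19]{LZ19} Q.~Liu and M.~Zhandry. On finding quantum multi-collisions. \emph{EUROCRYPT}, 2019.

\bibitem[Mas14]{Mas14} L.~Massouli\'e. Community detection thresholds and the weak Ramanujan property. \emph{STOC}, 2014.

\bibitem[MNS15]{MNS15} E.~Mossel, J.~Neeman and A.~Sly. Reconstruction and estimation in the planted partition model. \emph{Probab. Theory Related Fields}, 2015.

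\bibitem[MNS18]{MNS18} E.~Mossel, J.~Neeman and A.~Sly. A proof of the block model threshold conjecture. \emph{Combinatorica}, 2018.

\bibitem[MS17]{MS17} A.~Mazumdar and B.~Saha. Clustering with noisy queries. \emph{NeurIPS}, 2017. arXiv:1706.07510.

\bibitem[MT16]{MT16} M.~Mitzenmacher and C.~E. Tsourakakis. Predicting signed edges with $O(n^{1+o(1)}\log n)$ queries. arXiv:1609.00750, 2016.

\bibitem[SKLZ15]{SKLZ15} A.~Saade, F.~Krzakala, M.~Lelarge and L.~Zdeborov\'a. Spectral detection in the censored block model. \emph{ISIT}, 2015. arXiv:1502.00163.

\bibitem[SM19]{SM19} L.~Stephan and L.~Massouli\'e. Robustness of spectral methods for community detection. \emph{COLT}, 2019.

\bibitem[WX26]{WX26} M.~Wan and L.~Xu. The $\kappa\rho^2=1$ threshold: noise breaks the birthday scale. arXiv:2612.04105, 2026.

\bibitem[Yos11]{Yos11} Y.~Yoshida. Lower bounds on query complexity for testing bounded-degree CSPs. \emph{CCC}, 2011.

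\bibitem[Zha19]{Zha19} M.~Zhandry. How to record quantum queries, and applications to quantum indifferentiability. \emph{CRYPTO}, 2019.

\end{thebibliography}

\end{document}
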